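\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\by}{\bm y}\newcommand{\bx}{\bm x}\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}\newcommand{\bw}{\bm w}\newcommand{\bc}{\bm c}
\newcommand{\bd}{\bm d}\newcommand{\bD}{\bm D}\newcommand{\bJ}{\bm J}
\newcommand{\bmu}{\bm\mu}\newcommand{\bdel}{\bm\delta}
\newcommand{\bSigma}{\bm\Sigma}\newcommand{\bGamma}{\bm\Gamma}
\newcommand{\bPsi}{\bm\Psi}\newcommand{\hPsi}{\hat{\bm\Psi}}
\newcommand{\hH}{\hat{\bm H}}
\newcommand{\E}{\operatorname{E}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}
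\newcommand{\calN}{\mathcal N}\newcommand{\one}{\mathbf 1}
\newcommand{\convP}{\stackrel{P}{\longrightarrow}}
\newcommand{\convL}{\stackrel{L}{\longrightarrow}}

\title{\Large Two-sample Behrens--Fisher problems for high-dimensional data:\\
a necessary and sufficient condition for the normal reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal reference approach calibrates a high-dimensional test by a $\chi^2$-type mixture, as if the data were normal. Its existing justifications require moments beyond the second, and often a factor model and conditions on the spectrum. This article determines exactly when the approach works in the two-sample Behrens--Fisher problem. The dimension and the two populations may vary arbitrarily with the sample sizes, and no moment is assumed to exist. The estimated normal reference is shown to be consistent if and only if Welch's univariate test is asymptotically exact along one random direction, the mean difference of an independent replication of the experiment. It is consistent for all linear transformations of the data if and only if Welch's test is asymptotically exact uniformly over directions. In that case the $F$-type statistic has asymptotically the same law as it has for suitable normal samples. These samples may need a higher dimension than the data: in a heavy-tailed example with $p$ independent coordinates, the statistic has $8p/7$ degrees of freedom, which no $p\times p$ covariance matrix can produce. For the usual factor model, consistency for all loadings is equivalent to the factors being centred and in the domain of attraction of the normal law. The asymptotic power is also derived without moment conditions.
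\end{abstract}

\noindent{\bf KEY WORDS}: High-dimensional Behrens--Fisher problem; $F$-type test; $\chi^2$-type mixtures; Cram\'er--Wold device; self-normalized sums.

\section{Introduction}\label{intro}

Two groups are now routinely compared on many thousands of variables. \citet{ZWZ}, for instance, compare 62 patients with 24 controls on 20,460 RNA sequencing measurements. Data of this kind are often skewed and heavy-tailed, and little is known about their dependence. The tests applied to them are nevertheless calibrated by normal theory. We ask when that calibration is correct.

Let $\by_{i1},\ldots,\by_{in_i}$, $i=1,2$, be two independent samples, each consisting of i.i.d.\ vectors in $\mathbb R^p$. The hypothesis is that the two populations have the same centre, which reads $\bmu_1=\bmu_2$ when the means exist. The populations may differ in all other respects. With sample means $\bar\by_i$ and sample covariance matrices $\hat\bSigma_i$, put
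\begin{equation}\label{stats}
\bD=\bar\by_1-\bar\by_2,\qquad
\hPsi=\frac{\hat\bSigma_1}{n_1}+\frac{\hat\bSigma_2}{n_2},\qquad
F_{n,p}=\frac{\|\bD\|^2}{\tr(\hPsi)},\qquad
U=\|\bD\|^2-\tr(\hPsi).
\end{equation}
Here $F_{n,p}$ is the $F$-type statistic of \citet{ZWZ}, which descends from \citet{Dempster}, and $U=(F_{n,p}-1)\tr(\hPsi)$ is the statistic of \citet{CQ}.

For $p=1$, $F_{n,p}$ is the square of the statistic of \citet{Welch}, and the scope of normal theory is well understood. \citet{GGM} proved that Student's statistic is asymptotically standard normal exactly for centred laws in the domain of attraction of the normal law. Triangular arrays were treated by \citet{Mason} and \citet{LLSSX}, and \citet{GZ} gave necessary conditions for the bootstrap of the mean. Criteria of the same type have recently been found for Hotelling's statistic, by \citet{WZ} in fixed dimension and by \citet{LPZ} when $p$ grows but stays below the sample size.

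For unrestricted $p$, the results we know give sufficient conditions only. \citet{BS} and \citet{CQ} obtained normal limits under a factor model with no dominant eigenvalue. \citet{ZGZC}, \citet{ZZGZ} and \citet{ZWZ} developed the normal reference approach, in which the null law is approximated by the law the statistic has for normal data. The last of these articles assumes a factor model with fourth moments, comparable sample sizes and one of two spectral conditions. \citet{WX} removed the factor model and the conditions on the spectrum and the sample sizes, but kept a uniform bound on fourth moments. Fourth moments are also used by \citet{Wang}. General approximations of U-statistics by Gaussian quadratic forms, such as those of \citet{HLDG} and \citet{CH}, likewise start from moment assumptions. In all this work the reference is built from a population covariance, so second moments are needed even to state the result.

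We show that the question is one-dimensional. The estimated normal reference is consistent if and only if Welch's test is asymptotically exact for the data projected on an independent copy of $\bD$. This yields a Cram\'er--Wold theorem with no restriction on the dimension: if Welch's test works uniformly over directions, then the normal reference works for $F_{n,p}$, and it continues to work after any linear transformation of the data. No assumption on moments, dependence, spectrum or the ratio $n_1/n_2$ is needed.

The reason is that $U$ contains no squares of single observations. It is affine in each observation, on which the remaining data act as a random direction. The difficulty is that univariate limit theorems supply a separate scale for each direction, and these scales need not come from a covariance matrix. We have to construct the normalization and the weights of the mixture, and then prove that the weights are nonnegative.

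Section~\ref{main} states the results. Section~\ref{appl} applies them to factor models and to an example for which no covariance matrix gives the right reference. Section~\ref{concl} contains concluding remarks, and the proofs are in the Appendix.

\section{Main Results}\label{main}

All limits are taken along an arbitrary sequence of problems with $n_*=\min(n_1,n_2)\to\infty$. The dimension $p$ and both populations may change along the sequence. We write $d_K$ for the Kolmogorov distance between laws and $A_1,A_2,\ldots$ for independent $\chi_1^2$ variables. A ratio with zero denominator is set to $+\infty$.

\subsection{Asymptotic null distribution}

For a fixed $\bu\in\mathbb R^p$, let
\[
\Delta(\bu)=d_K\Big\{\frac{(\bu^\top\bD)^2}{\bu^\top\hPsi\bu},\ \chi_1^2\Big\}.
\]
This is the largest size error, over all levels, of the two-sided Welch test with normal critical values applied to the projections $\bu^\top\by_{ij}$. We shall use one condition.
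\begin{enumerate}
\item[{W.}] $\sup_{\bu\ne\bm0}\Delta(\bu)\to0$.
\end{enumerate}
If both populations lie in a common affine subspace, we first take orthonormal coordinates in the smallest such subspace, which does not change $F_{n,p}$ or $U$. Condition W contains the null hypothesis, in a form that does not refer to means.

\begin{theorem}\label{null.thm}
(a) Under Condition W there are an integer $q$ and positive constants $w_1,\ldots,w_q$ with sum one, all varying along the sequence, such that
\begin{equation}\label{mix}
d_K\Big(F_{n,p},\ \sum_{r=1}^q w_rA_r\Big)\to0.
\end{equation}
Moreover $d_K(F_{n,p},F^*)\to0$, where $F^*$ is the $F$-type statistic of two samples of sizes $n_1,n_2$ from $\calN\{\bm0,\diag(w_1,\ldots,w_q)\}$.

(b) Suppose that the covariance matrices exist, that $\bPsi=\bSigma_1/n_1+\bSigma_2/n_2$ is nonsingular, and that $\bu^\top\bD/(\bu^\top\bPsi\bu)^{1/2}\convL\calN(0,1)$ for every sequence $\bu\neq\bm0$. Then Condition W holds, and the $w_r$ may be taken to be the eigenvalues of $\bPsi/\tr(\bPsi)$.
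\end{theorem}

\begin{remark}
When $\bmu_1=\bmu_2$, the limit assumed in (b) follows from Lindeberg's theorem if the squared standardized projections $\{\bu^\top(\by_{i1}-\bmu_i)\}^2/\bu^\top\bSigma_i\bu$ are uniformly integrable. Conditions C1--C2 of \citet{ZWZ} and Assumption 2 of \citet{WX} bound the second moments of these variables. Thus (b) contains the normal reference approximation in Theorem 1 of \citet{ZWZ} and shows that their Conditions C3--C5 can be dropped from it.
\end{remark}

\begin{remark}
The denominator of $F_{n,p}$ was introduced as a small-sample correction, but Theorem~\ref{null.thm}(b) is false without it. Let each observation be a standard normal vector times an independent $R$ that is uniform on $\{1,2\}$, and let $n_1=n_2=o(p)$. The hypothesis of (b) holds. However, $\|\bD\|^2$ is proportional to a $\chi_p^2$ variable times an independent average of the $R^2$. Its relative fluctuation is therefore of order $n_1^{-1/2}$, while normal theory predicts $p^{-1/2}$.
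\end{remark}

\subsection{Null distribution approximation}

A two-cumulant approximation to a $\chi^2$-type mixture is in general not exact even in the limit, so we estimate the whole mixture. Let $\bd_1,\ldots,\bd_m$ list the differences
\[
(\by_{i,2j}-\by_{i,2j-1})/n_i,\qquad j=1,\ldots,\lfloor n_i/2\rfloor,\quad i=1,2.
\]
Let $\hH$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $\bd_k^\top\bd_l$, and let $\hat\lambda_r$ be its eigenvalues. For $\bm\xi\sim\calN(\bm0,\bm I_m)$ independent of the data, put
\[
U^*=\bm\xi^\top\hH\bm\xi.
\]
Given the data, $U^*$ has the law of $\sum_r\hat\lambda_r(A_r-1)$. Let $\hat q_\alpha$ be the upper $\alpha$-quantile of this law. The test rejects when
\begin{equation}\label{test}
U>\hat q_\alpha,\qquad\text{that is,}\qquad F_{n,p}>1+\hat q_\alpha/\tr(\hPsi).
\end{equation}
This is the procedure of \citet{WX} with normal multipliers in place of random signs. We say that \emph{the normal reference is consistent} if $\Pr(\hH=\bm0)\to0$ and
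\[
\sup_x\big|\Pr(U\le x)-\Pr(U^*\le x\mid\text{data})\big|\convP0.
\]

Since $\Delta(\cdot)$ is a nonrandom function, $\E\Delta(\bD)$ is the expected error of Welch's test in the direction suggested by an independent replication of the experiment. The following theorem is our main result.

\begin{theorem}\label{iff.thm}
(a) The normal reference is consistent if and only if $\E\Delta(\bD)\to0$.

(b) The normal reference is consistent for the transformed samples $\bGamma\by_{ij}$, for every sequence of nonzero matrices $\bGamma$ with $p$ columns, if and only if Condition W holds.

(c) There is a universal function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that for all $n_1,n_2\ge2$, all $p$ and all pairs of distributions on $\mathbb R^p$,
\[
\sup_{0<\alpha<1}\big|\Pr(U>\hat q_\alpha)-\alpha\big|\le\omega\big\{\E\Delta(\bD)+n_*^{-1}\big\}.
\]
\end{theorem}

\begin{remark}
\citet{KR} project one half of the data on a direction computed from the other half. A conditional univariate limit theorem then gives a test valid in any dimension, at the price of a factor $\sqrt2$ in the signal-to-noise ratio. Part (a) says that this kind of conditional normality is exactly what the full quadratic statistic requires.
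\end{remark}

\begin{remark}
Sufficiency in (a) and (b), and part (c), hold with the same proof for the random signs of \citet{WX}. Necessity concerns consistency of the reference distribution, as in \citet{GZ}. It does not exclude that a test has the right size although its reference distribution is inconsistent.
\end{remark}

\subsection{Asymptotic power}

Start from two populations satisfying Condition W and add a vector $\bmu$ to each observation of the first sample. The matrix $\hH$ does not change. Let $\sigma_n$ be a median of its Frobenius norm $\|\hH\|_F$. In the next theorem $\bD$ and $U$ refer to the unshifted data, and $q_\alpha$ is the upper $\alpha$-quantile of $U$.

\begin{theorem}\label{power.thm}
Assume Condition W and fix $\alpha\in(0,1)$.

(a) The power of the test (\ref{test}) tends to one if $\|\bmu\|^2/\sigma_n\to\infty$, and to $\alpha$ if $\|\bmu\|^2/\sigma_n\to0$.

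(b) If $\bmu^\top\bD=o_P(\sigma_n)$, the power is $\Pr(U>q_\alpha-\|\bmu\|^2)+o(1)$.
\end{theorem}

In the setting of Theorem~\ref{null.thm}(b) we have $\sigma_n^2/\tr(\bPsi^2)\to1$. The hypothesis of Theorem~\ref{power.thm}(b) is then the usual local alternative $\bmu^\top\bPsi\bmu=o\{\tr(\bPsi^2)\}$.

\section{Applications to Heavy-Tailed Data}\label{appl}

Consider first the factor model $\by_{ij}=\bmu+\bGamma_i\bz_{ij}$, where the entries of the $\bz_{ij}$ are independent copies of a fixed nondegenerate variable $z$. The loading matrices have arbitrary sizes and are not both zero.

\begin{corollary}\label{factor.cor}
The normal reference is consistent for every sequence of sample sizes, dimensions and loadings with $n_*\to\infty$ if and only if $z$ is in the domain of attraction of the normal law and $\E z=0$.
\end{corollary}

The univariate criterion of \citet{GGM} is therefore also the criterion in all dimensions at once. One might expect the reference to come from a truncated covariance matrix when $\E z^2=\infty$. This is not so.

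\begin{proposition}\label{df.prop}
Let $n_1=n_2=p$ and $\bGamma_1=\bGamma_2=\bm I_p$, and let $z$ be symmetric with $\Pr(z^2>x)=1/x$ for $x\ge1$. Then Condition W holds and
\[
d_K(F_{n,p},\ \chi^2_\nu/\nu)\to0,\qquad \nu=\lceil 8p/7\rceil .
\]
Any weights satisfying (\ref{mix}) have $q\ge\{8/7-o(1)\}p$.
\end{proposition}

No pair of normal populations in $\mathbb R^p$ with a common mean reproduces this law. The test (\ref{test}) is still asymptotically exact, by Theorem~\ref{iff.thm}.

\section{Concluding Remarks}\label{concl}

The normal reference for the high-dimensional Behrens--Fisher problem is consistent precisely when a univariate Welch test is asymptotically exact along a random direction. Factor models and moment bounds are ways of ensuring this, and the dimension imposes no further requirement. The results are qualitative: we have not determined the best function $\omega$ in Theorem~\ref{iff.thm}(c). We have also assumed identical distributions within each sample, which \citet{WX} do not. Both questions are left open.

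\appendix
\section*{APPENDIX: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We pass to subsequences freely, and $C$ denotes a constant that does not vary along the sequence. A statement proved for all deterministic sequences of directions holds uniformly. It therefore applies conditionally to an independent random direction that satisfies its hypothesis in probability. We use three standard facts.

\begin{enumerate}
\item[(F1)] \emph{Paley--Zygmund inequality.} If $Z\ge0$ and $0\le t<1$, then $\Pr(Z>t\E Z)\ge(1-t)^2(\E Z)^2/\E Z^2$. Hence there is an absolute $c_0>0$ such that $\Pr\{\|Z\|\ge\frac12(\E\|Z\|^2)^{1/2}\}\ge c_0$ whenever $Z$ is a sum of fixed Euclidean vectors with random signs, or a polynomial of degree two in normal variables.

\item[(F2)] \emph{Normal convergence criterion} \citep{GK}. Let the $x_i$ be independent, with $\max_i\Pr(|x_i|>\epsilon)\to0$ for all $\epsilon>0$, and put $x_i^\circ=x_i\one(|x_i|\le1)$. Then $\sum x_i-c\convL\calN(0,1)$ if and only if $\sum\Pr(|x_i|>\epsilon)\to0$ for all $\epsilon>0$, $\sum\Var x_i^\circ\to1$ and $\sum\E x_i^\circ-c\to0$.

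\item[(F3)] \emph{Limits of mixtures} \citep{NP}. For a square-summable real sequence $\lambda$ and independent standard normal $\xi_r,\xi_r'$, put $\zeta(\lambda)=\sum\lambda_r(\xi_r^2-1)$ and $\zeta'(\lambda)=\sum\lambda_r\xi_r\xi_r'$. Suppose that $\|\lambda\|$ is bounded. Along a subsequence the ordered positive and negative weights have limits $\rho_1,\rho_2,\ldots$, and $\zeta(\lambda)$ and $\zeta'(\lambda)$ converge, with all moments, to
\[
\sum_{r\ge1}\rho_r(\xi_r^2-1)+\sqrt2\rho_0\xi_0\qquad\text{and}\qquad\sum_{r\ge1}\rho_r\xi_r\xi_r'+\rho_0\xi_0,
\]
where $\rho_0\ge0$ and $\sum_{r\ge0}\rho_r^2=\lim\|\lambda\|^2$. The cumulants of the first limit determine $\rho_0$ and the nonzero $\rho_r$. Those of the second determine them up to sign. Unless $\|\lambda\|\to0$, both limits are continuous and have an interval as support, so convergence holds in $d_K$ and quantiles converge. In particular, if two nonzero mixtures of the same kind have $d_K\to0$, the ratio of their values of $\|\lambda\|$ tends to one.
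\end{enumerate}

From now on the pooled observations are $\by_1,\ldots,\by_n$, where $n=n_1+n_2$. The label $a(i)\in\{1,2\}$ is the sample of $\by_i$. Put $v_i=1/n_1$ or $-1/n_2$ according to the label, so that $\bD=\sum v_i\by_i$. Tildes and primes on data mark independent replications. Let
\[
\bdel_i=v_i(\by_i-\tilde\by_i),\qquad \delta(\bu)=(\bu^\top\bdel_i)_{i\le n},
\]
and let $b(\bu)$ be the smallest median of $\|\delta(\bu)\|/\sqrt2$.

The first lemma is univariate. Its converse part adapts the fourth-moment argument of \citet{GGM}, and we include it because we need it for two samples in a triangular array.

\begin{lemma}\label{uni.lem}
For a deterministic sequence $\bu$, we have $\Delta(\bu)\to0$ if and only if $\bu^\top\bD/b\convL\calN(0,1)$ for some constants $b>0$. In that case $b(\bu)/b\to1$; each of $\bu^\top\hPsi\bu$, $\|\delta(\bu)\|^2/2$ and $\sum_k(\bu^\top\bd_k)^2$ equals $b^2\{1+o_P(1)\}$; and $\max_i|\bu^\top\bdel_i|$ and $\max_k|\bu^\top\bd_k|$ are $o_P(b)$.
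\end{lemma}

\begin{proof}
We may take $p=1$ and $\bu=1$. Suppose that $D\convL\calN(0,1)$. Then $\sum\delta_i$ is tight, and so is $\sum\delta_i^2$ by (F1). Each law occurs at least $n_*$ times among the $\delta_i$, so the $\delta_i$ tend to zero in probability. So do the terms $v_iy_i$ after centring at their medians. By (F2), these centred terms can be truncated at a level tending to zero so that none is changed, with probability tending to one, and the truncated terms have total variance tending to one. Chebyshev's inequality gives all the stated conclusions, and hence $\Delta\to0$.

Conversely, suppose that $\Delta\to0$.

\emph{Step 1: reduction to one sample.} Let $e_i=v_i(y_i-\bar y_{a(i)})$ and $V^2=\sum e_i^2$, so that $D^2/V^2\convL\chi_1^2$. Put $M=\lfloor n_*^{1/2}\rfloor$. Cut sample $a$ into $M$ blocks of size $\lfloor n_a/M\rfloor$ and discard the remainder. Let $X_k$ be the difference of the two $k$th block means, divided by $M$. The $X_k$ are i.i.d., and $X_k=D/M+\sum_{i\in\text{block }k}c_{a(i)}e_i$ with $c_a\to1$.

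Condition on the two unordered samples. The residuals of each sample sum to zero and are in uniformly random order. Expressing sums over distinct indices through power sums gives, for $r\le4$,
\[
|\E(e_{i_1}\cdots e_{i_r})|\le CV^r\prod_{i\in\{i_1,\ldots,i_r\}}n_{a(i)}^{-1}.
\]
Thus the discarded residuals have sum $o_P(V)$ in each sample and sum of squares $o_P(V^2)$. The sum of $c_{a(i)}c_{a(j)}e_ie_j$ over $i\ne j$ with the same block number has second moment at most $CV^4/M$. Consequently
\[
\sum X_k=D+o_P(V),\qquad \sum X_k^2=V^2\{1+o_P(1)\}.
\]
With $T^2=(\sum X_k)^2/\sum X_k^2$ we obtain $\gamma:=d_K(T^2,\chi_1^2)\to0$.

\emph{Step 2: control of truncated means.} For $0<\theta\le M/2$, let $x$ be an upper $\theta/M$-quantile of $|X_1|$. Call $X_k$ large if $|X_k|$ exceeds $x$, breaking ties at random so that this has probability exactly $\theta/M$. Put
\[
\beta=M\E(X_1\mid\text{not large}),\quad \tau^2=M\E(X_1^2\mid\text{not large}),\quad \bar\tau^2=M\E(X_1^2\wedge x^2).
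\]
Then $\bar\tau^2\ge\max(\tau^2,\theta x^2)$. With probability at least $e^{-2\theta}/2$, no term is large, $|\sum X_k-\beta|\le2\tau$ and $\sum X_k^2\le4\tau^2$. On that event $|T|\ge|\beta|/(2\tau)-1$. Comparison with the normal tail shows that
\begin{equation}\label{drift}
\tau>0\quad\text{and}\quad|\beta|\le C(1+\theta)^{1/2}\tau\qquad\text{whenever }\gamma\le e^{-2\theta}/4.
\end{equation}

\emph{Step 3: the largest term is negligible.} Let $\theta\to\infty$ so slowly that (\ref{drift}) applies. Put $B=\sum X_k^2+\bar\tau^2/\theta$, $z_k=X_k/B^{1/2}$ and $\tilde T=\sum z_k$. The sum of the $X_k^2\wedge x^2$ has mean $\bar\tau^2$ and variance at most $\bar\tau^4/\theta$. Hence $\sum z_k^2\convP1$ and $\tilde T^2\convL\chi_1^2$. Moreover,
\[
|\tilde T|\le(\text{number of large terms})^{1/2}+\theta^{1/2}\Big|\sum_{k\text{ not large}}X_k\Big|\Big/\bar\tau .
\]
Rosenthal's inequality and (\ref{drift}) give $\E\tilde T^{12}\le C\theta^{12}$. Since $|\tilde T|\le|T|$,
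\[
\E\tilde T^6\le\E(T^6\wedge\theta^6)+C\theta^6\Pr(|T|>\theta)^{1/2}
\le15+\theta^6\gamma+C\theta^6(2e^{-\theta^2/2}+\gamma)^{1/2}=O(1).
\]
Therefore $\E\tilde T^2\to1$ and $\E\tilde T^4\to3$.

Write $[m_1,\ldots,m_r]=\E\sum z_{k_1}^{m_1}\cdots z_{k_r}^{m_r}$, where the sum is over distinct indices. Brackets of total degree six are bounded, because $\sum z_k^2\le1$ and $\E\tilde T^6=O(1)$. Also $[1,1]=\E\tilde T^2-\E\sum z_k^2\to0$. With $a_j(s)=\E(X_1^je^{-sX_1^2})$, a bracket of total degree $2l$ equals
\[
\frac{M!}{(M-r)!\,(l-1)!}\int_0^\infty s^{l-1}a_{m_1}(s)\cdots a_{m_r}(s)\,a_0(s)^{M-r}e^{-s\bar\tau^2/\theta}\,ds.
\]
The Cauchy--Schwarz inequality for these integrals gives
\begin{gather*}
[3,1]^2\le C[1,1][3,3],\qquad [2,1,1]^2\le C[1,1][2,2,1,1],\\
{}[1,1,1,1]^2\le C[1,1][1,1,1,1,1,1].
\end{gather*}
Hence $\E\tilde T^4=[4]+3[2,2]+o(1)=3-2[4]+o(1)$. It follows that $[4]\to0$, that is, $\max X_k^2/\sum X_k^2\convP0$.

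\emph{Step 4: conclusion.} Now fix $\theta$. With probability bounded below, exactly one term is large and the others have sum of squares at most $2\tau^2$. Step 3 forces $x/\tau\to0$. This remains true if $\theta\to0$ slowly enough. For such $\theta$ no term is large, with probability tending to one, and $\beta=O(\tau)$ by (\ref{drift}). Thus $\sum X_k^2/\tau^2\convP1$ and $(\sum X_k-\beta)/\tau\convL\calN(0,1)$. Since $T^2\convL\chi_1^2$, we must have $\beta/\tau\to0$. Step 1 gives $D/\tau\convL\calN(0,1)$.
\end{proof}

Call a sequence of random matrices \emph{diffuse} if its Frobenius norm is $O_P(1)$ and the largest Euclidean norm of a row or a column is $o_P(1)$. Let
\[
\bJ=(\bdel_i^\top\bdel_j')_{i,j\le n}.
\]
The next lemma constructs a substitute for the covariance matrix.

\begin{lemma}\label{str.lem}
Suppose that $\bJ$ is diffuse. Then there are constants $\eta\to0$ and functions $\phi_{ij}(\bx)$ and $g_{ij}(\bx,\by)=g_{ji}(\by,\bx)$, depending on $i,j$ only through their labels, such that for all $\bx$
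\begin{equation}\label{small}
\E g_{ij}(\bx,\by_j)=0,\quad |g_{ij}|\le\eta,\quad \sum_j\E g_{ij}(\bx,\by_j)^2\le\eta,\quad
\sigma_g^2:=\sum_{i,j}\E g_{ij}(\by_i,\by_j')^2=O(1).
\end{equation}
Moreover, with probability tending to one,
\begin{equation}\label{dec}
v_iv_j\bx^\top\by=g_{ij}(\bx,\by)+\phi_{ij}(\bx)+\phi_{ji}(\by)
\end{equation}
for all pairs of distinct observations $\bx,\by$, with indices $i,j$, from any fixed number of replications.
\end{lemma}

\begin{proof}
\emph{Step 1: centring.} Let $\bm A$ be a random matrix whose columns are identically distributed within each label. Let $\tilde{\bm A}$ be an independent copy and $\bm M$ the matrix of entrywise medians. Given $\bm A$, each entry satisfies $|A_{ij}-\tilde A_{ij}|\ge|A_{ij}-M_{ij}|$ with probability at least $1/2$. By Markov's inequality, for any set $I$ of entries chosen as a function of $\bm A$,
\[
\Pr\Big\{\sum_I(A_{ij}-\tilde A_{ij})^2\ge\frac14\sum_I(A_{ij}-M_{ij})^2\ \Big|\ \bm A\Big\}\ge\frac13 .
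\]
Take for $I$ all entries, the largest row of $\bm A-\bm M$, or its largest column. If $\bm A-\tilde{\bm A}$ is diffuse, it follows that so are $\bm A-\bm M$ and $\tilde{\bm A}-\bm M$. Let $\bar{\bm A}$ be obtained from $\tilde{\bm A}$ by averaging the columns within labels. By convexity $\bar{\bm A}-\bm M$ is diffuse, and hence so is $\bm A-\bar{\bm A}$.

Apply this argument to the columns of $\bJ$, given the row variables, and then to the rows, given the column variables. We find that the matrix with entries
\[
v_iv_j(\by_i-\bc_{a(i)})^\top(\by_j'-\bc'_{a(j)})
\]
is diffuse, where $\bc_a$ and $\bc_a'$ are the sample means of $\tilde\by$ and $\tilde\by'$. These means are independent of $(\by,\by')$. By Fubini's theorem and Markov's inequality we can fix deterministic values of them for which the matrix is still diffuse. Put
\[
h_{ij}(\bx,\by)=\tfrac12v_iv_j\big\{(\bx-\bc_{a(i)})^\top(\by-\bc'_{a(j)})+(\bx-\bc'_{a(i)})^\top(\by-\bc_{a(j)})\big\}.
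\]
The matrix $\{h_{ij}(\by_i,\by_j')\}$ is diffuse, and an identity of the form (\ref{dec}) holds everywhere with $h$ in place of $g$.

\emph{Step 2: truncation.} Let $\psi(t)=t^2\wedge1$ and $r_i(\bx)=\sum_j\E\psi\{h_{ij}(\bx,\by_j')\}$. Given the unprimed data, $\sum_j\psi\{h_{ij}(\by_i,\by_j')\}$ has mean $r_i(\by_i)$ and variance at most $r_i(\by_i)$. If $r_i(\by_i)>\epsilon$, this sum exceeds $\epsilon/2$ with probability at least $\epsilon/(4+4\epsilon)$, by (F1). Diffuseness thus gives $\max_ir_i(\by_i)\convP0$. By independence there is $\eta_1\to0$ with $\sum_i\Pr\{r_i(\by_i)>\eta_1\}\to0$. Put $\chi_i(\bx)=\one\{r_i(\bx)\le\eta_1\}$, and for $\epsilon\ge0$ let
\[
Z_\epsilon=\sum_{i,j}\chi_i(\by_i)\chi_j(\by_j')\,\psi\{h_{ij}(\by_i,\by_j')\}\,\one\{|h_{ij}(\by_i,\by_j')|>\epsilon\}.
\]
Only terms in the same row or column are correlated, so $\Var Z_\epsilon\le(1+2\eta_1)\E Z_\epsilon$. Since $Z_0=O_P(1)$, this gives $\E Z_0=O(1)$. For $\epsilon>0$ we have $\Pr(Z_\epsilon>0)\to0$, and (F1) gives $\E Z_\epsilon\to0$. Hence there is $\eta_2\to0$ with
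\[
\sum_{i,j}\Pr\big\{\chi_i(\by_i)\chi_j(\by_j')=1,\ |h_{ij}(\by_i,\by_j')|>\eta_2\big\}\to0.
\]
Let $\bar h_{ij}(\bx,\by)=\chi_i(\bx)\chi_j(\by)h_{ij}\one(|h_{ij}|\le\eta_2)$. By the union bound, with probability tending to one, $\bar h=h$ at all the pairs in the statement. Let $g_{ij}$ be $\bar h_{ij}$ centred in each argument, and absorb the centring terms into the $\phi_{ij}$. Then (\ref{small}) holds with $\eta=4\max(\eta_1,\eta_2)$, and $\sigma_g^2\le\E Z_0$.
\end{proof}

We have $U=\sum_{i\ne j}c_{ij}v_iv_j\by_i^\top\by_j$, where $c_{ij}=n_a/(n_a-1)$ within sample $a$ and $c_{ij}=1$ across samples. Note that $\sum_{j\ne i}c_{ij}\phi_{ij}=\sum_j\phi_{ij}=:\ell_i$. Define
\[
Y=\sum_i\ell_i(\by_i),\qquad Q=\sum_{i\ne j}g_{ij}(\by_i,\by_j),\qquad Q^\times=\sum_{i,j}g_{ij}(\by_i,\by_j').
\]
When $\bJ$ is diffuse, Lemma~\ref{str.lem} gives
\begin{equation}\label{key}
U=Q+2Y+o_P(1),\qquad \bD^\top\bD'=Q^\times+Y+Y'+o_P(1).
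\end{equation}
The terms $\phi_{ij}$ cancel in $U^*$. With probability tending to one, $U^*=\sum s_is_jg_{ij}(\by_i,\by_j)$, where the sum is over $i,j$ in different pairs, and the two members of the $k$th pair carry the multipliers $s_i=\pm\xi_k$ with opposite signs.

Let $\mathcal G$ be the self-adjoint operator $(\mathcal Gf)_i(\bx)=\sum_j\E\{g_{ij}(\bx,\by_j)f_j(\by_j)\}$ on $n$-tuples of centred functions, with $\|f\|^2=\sum_i\E f_i(\by_i)^2$. Its eigenvalues $\lambda=(\lambda_r)$ satisfy $\|\lambda\|=\sigma_g$. Write $\approx$ when the difference of the characteristic functions tends to zero pointwise, in probability for conditional laws.

\begin{lemma}\label{inv.lem}
If $\bJ$ is diffuse, then $Q\approx\zeta(\lambda)$, $Q^\times\approx\zeta'(\lambda)$ and, conditionally on the data, $U^*\approx\zeta(\lambda)$.
\end{lemma}

\begin{proof}
We use Lindeberg replacement, as in \citet{Rotar}. Let $X_i$ be the sequence of values at $\by_i$ of an orthonormal basis of the centred square-integrable functions. It has mean zero and identity covariance, and $g_{ij}(\by_i,\by_j)=X_i^\top G_{ij}X_j$ in $L^2$, where the $G_{ij}$ are the blocks of $\mathcal G$. Replace the $X_i$ in $Q$ one at a time by independent standard normal sequences.

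At step $i$ the statistic is affine in the sequence being replaced. The part containing that sequence is $L_i=2\sum_{j\ne i}B_i^\top G_{ij}B_j$, where each $B_j$ is $X_j$ or its replacement. Given $B_i$, the summands are independent and centred. With $t_i=\sum_j\E g_{ij}^2\le\eta$, we get $\E L_i^2\le4t_i$ and
\[
\E L_i^4\le C\E\Big(\sum_j\|G_{ij}^\top B_i\|^2\Big)^2+C\sum_j\E g_{ij}^4\le C\eta t_i .
\]
Here we used (\ref{small}), and the fact that a nonnegative Gaussian quadratic form has second moment at most three times its squared mean. The first two conditional moments of $L_i$ given the other sequences are unchanged by the replacement. By Taylor's formula, the characteristic function at a fixed argument changes in total by at most $C\sum_i\eta^{1/2}t_i\to0$.

The omitted diagonal blocks have total squared Hilbert--Schmidt norm $O(\sigma_g^2/n_*)$. Restoring them as centred Gaussian quadratic forms gives $\zeta(\lambda)$. The same argument with $2n$ replacements treats $Q^\times$.

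Finally, let $U^{**}$ be computed from the same data with fresh multipliers $\xi_k'$. If $i,i'$ form the $k$th pair, then $(\xi_kX_i,-\xi_kX_{i'},\xi_k'X_i,-\xi_k'X_{i'})$ has mean zero and identity covariance. Replace these vectors, one pair at a time, by four independent standard normal sequences. The same bounds apply, and the omitted blocks again have total squared norm $O(\sigma_g^2/n_*)$. Thus $(U^*,U^{**})$ is asymptotically a pair of independent copies of $\zeta(\lambda)$. As in \citet{Hoeffding}, this implies $\E|\E(e^{\mathrm itU^*}\mid\text{data})-\E e^{\mathrm it\zeta(\lambda)}|^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iff.thm}]
\emph{Sufficiency in (a).} Suppose that $\Delta(\bD')\convP0$. By Lemma~\ref{uni.lem}, $\bD^\top\bD'/b(\bD')$ is asymptotically standard normal given $\bD'$. By symmetry, $\bD^\top\bD'/b(\bD)$ is asymptotically standard normal too. Hence $\log b(\bD)-\log b(\bD')=O_P(1)$. The two terms are i.i.d., so after multiplying the data by a constant we may assume that
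\begin{equation}\label{scale}
\log b(\bD')=O_P(1).
\end{equation}

By Lemma~\ref{uni.lem}, the vector $\delta(\bD')$ now has Euclidean norm $O_P(1)$ and maximum norm $o_P(1)$. The same holds for $\delta(\tilde\bD')$, and hence for their difference, which is the vector of row sums of $\bJ$. Multiplying the columns of $\bJ$ by random signs does not change its law. Applying (F1) to the whole matrix and to its largest row, we find that $\|\bJ\|_F=O_P(1)$ and that the largest row norm is $o_P(1)$. Since $\bJ^\top$ has the law of $\bJ$, the matrix is diffuse, and (\ref{key}) holds.

We show that $Y=o_P(1)$. Average the second relation in (\ref{key}) over $R$ independent replications of the unprimed data, keeping the primed data fixed. The left side is asymptotically $b(\bD')R^{-1/2}$ times a standard normal variable. The average of the terms $Q^\times$ has second moment $\sigma_g^2/R$. If $\bar Y_R$ is the average of the copies of $Y$, then for all $\epsilon>0$
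\begin{equation}\label{avg}
\lim_{R\to\infty}\limsup\Pr(|Y'+\bar Y_R|>\epsilon)=0.
\end{equation}
The same holds with another independent copy $Y''$ in place of $Y'$. Hence $Y'-Y''=o_P(1)$, so $Y=c+o_P(1)$ for constants $c$. Now (\ref{avg}) gives $2c\to0$.

Thus $\bD^\top\bD'=Q^\times+o_P(1)$, and (\ref{scale}) shows that $\sigma_g$ is bounded away from zero. Also $U=Q+o_P(1)$. By Lemma~\ref{inv.lem} and (F3), both the law of $U$ and the conditional law of $U^*$ approach the continuous law of $\zeta(\lambda)$ in $d_K$. This proves consistency.

\emph{Necessity in (a).} Suppose that the reference is consistent. The reference laws computed from two independent data sets are then close in $d_K$. By (F3), $\|\hH\|_F/\|\hH'\|_F\convP1$, so we may rescale the data to have $\|\hH\|_F\convP1$.

Each $\bdel_i$ has the law of a $\bd_k$ with the same label. The matrix $\bJ$ can therefore be cut into a bounded number of blocks, each distributed as a submatrix of $\hH$ with disjoint sets of rows and columns. Hence $\|\bJ\|_F=O_P(1)$, and $\bJ$ is diffuse provided that the row norms $R_k$ of $\hH$ satisfy $\max_kR_k=o_P(1)$.

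To prove the latter, fix $\epsilon>0$ and a label $a$, carried by $m_a$ of the differences. For a fresh difference $\bd$ with label $a$, put
\[
\pi=\Pr\Big\{\sum_l(\bd^\top\bd_l)^2>\epsilon\ \Big|\ \text{data}\Big\}.
\]
Among $m_a$ fresh differences, the number with this property is conditionally binomial with mean $m_a\pi$. It is also at most $\epsilon^{-1}$ times the squared norm of a matrix distributed as a submatrix of $\bJ$. Hence $m_a\pi=O_P(1)$.

Let $\pi_k\le\pi$ be defined like $\pi$ with $l=k$ omitted, and put $V_k=\|\hH\|_F^2-2R_k^2$. Neither depends on $\bd_k$, and $\pi_k$ is the probability of $R_k^2>\epsilon$ given the other differences. Let $k$ range over label $a$, and let $k_0$ be any one such index. For every $K$,
\begin{align*}
\Pr\big(\max_kR_k^2>\epsilon,\ \|\hH\|_F^2\le1+\epsilon,\ m_a\pi\le K\big)
&\le\sum_k\E\big\{\pi_k\one(m_a\pi_k\le K,\ V_k<1-\epsilon)\big\}\\
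&\le K\Pr(V_{k_0}<1-\epsilon).
\end{align*}
By exchangeability $R_{k_0}^2=O_P(1/m_a)$, so the last probability tends to zero. This proves that $\bJ$ is diffuse.

Lemma~\ref{inv.lem} and (F3) now give $\sigma_g\to1$. Consistency and (\ref{key}) give $Q+2Y\approx\zeta(\lambda)\approx Q$. In particular $Y$ is tight, and along a subsequence $(Q,Y)\convL(Q_0,Y_0)$, where $Q_0+2Y_0$ has the law of $Q_0$. Therefore $\E Y_0^2<\infty$ and $\E Y_0^2=-\E(Q_0Y_0)$. Put $\varphi_j(t)=\E e^{\mathrm it\ell_j(\by_j)}$. Since $g_{ij}$ is centred in both arguments, the Cauchy--Schwarz inequality yields
\[
|\E(Qe^{\mathrm itY})|\le\sum_{i\ne j}\big\{\E g_{ij}^2\,(1-|\varphi_i|^2)(1-|\varphi_j|^2)\big\}^{1/2}
\le\sigma_g\sum_j(1-|\varphi_j|^2)\le-\sigma_g\log|\E e^{\mathrm itY}|^2 .
\]
As $\E Q^2$ is bounded, we may pass to the limit and obtain $|\E(Q_0e^{\mathrm itY_0})|=O(t^2)$ as $t\to0$. Hence $\E(Q_0Y_0)=0$ and $Y_0=0$.

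We have shown that $\bD^\top\bD'=Q^\times+o_P(1)$. Given the primed data, $Q^\times$ is a sum over $i$ of independent centred terms. The sum of their fourth moments has expectation $O(\eta)$, as in Lemma~\ref{inv.lem}. Their total conditional variance is bounded away from zero in probability, since otherwise a limit law of $Q^\times$ would have an atom at zero, contrary to (F3). By Lyapunov's theorem, $\bD^\top\bD'$ is asymptotically centred normal given the primed data. Lemma~\ref{uni.lem} gives $\Delta(\bD')\convP0$.

\emph{Part (b).} For the transformed samples, the criterion in (a) reads $\E\Delta(\bGamma^\top\bGamma\bD)\to0$. Under Condition W, Lemma~\ref{uni.lem} applied to a nonzero row of $\bGamma$ gives $\Pr(\bGamma\bD=\bm0)\to0$, so the criterion holds. Conversely, take $\bGamma=\bu^\top$. Since $\Delta(t\bu)=\Delta(\bu)$ for $t\ne0$ and $\Delta(\bm0)=1$, the criterion implies $\Delta(\bu)\to0$.

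\emph{Part (c).} Along any sequence with $\E\Delta(\bD)+n_*^{-1}\to0$, the sufficiency proof shows that the conditional distribution function of $U^*$, evaluated at $U$, is asymptotically uniform on $(0,1)$. The size error thus tends to zero uniformly in $\alpha$. Define $\omega(t)$ as the supremum of this error over all problems with $\E\Delta(\bD)+n_*^{-1}\le t$.
\end{proof}

Truncation does not preserve positive semidefiniteness, so $\mathcal G$ may have negative eigenvalues. Under Condition W they are negligible. The first step of the proof is a form of the theorem of \citet{Kalton} that a quasi-normed space of type greater than one is locally convex.

\begin{lemma}\label{pos.lem}
Under Condition W and the normalization (\ref{scale}), $\inf_r\lambda_r\ge-o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: averages.} By Lemma~\ref{uni.lem}, $\|\delta(\bu)\|/\{\sqrt2\,b(\bu)\}\convP1$ uniformly in $\bu\ne\bm0$. The map $\bu\mapsto\|\delta(\bu)\|$ is a Euclidean seminorm. Put $\kappa=1.1$. Far enough along the sequence we therefore have, for all $\bu,\bw$,
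\[
b(\bu+\bw)\le\kappa\{b(\bu)+b(\bw)\},\qquad
b(\bu+\bw)^2+b(\bu-\bw)^2\le2\kappa^2\{b(\bu)^2+b(\bw)^2\}.
\]
By the second inequality and induction, any $2^k$ vectors with $b\le1$ can be given signs so that their sum has $b\le(\sqrt2\kappa)^k$.

Now take $2^k$ vectors with $b\le1$, group them in pairs, and choose such signs for the $2^{k-1}$ differences, each of which has $b\le2\kappa$. This expresses their average as the average of one member from each pair, plus a vector $\bx_k$ with $b(\bx_k)\le\sqrt2(\kappa/\sqrt2)^k$. Repeating the step, we write the average as $\bx_0+\cdots+\bx_k$. The first inequality gives
\begin{equation}\label{convex}
b(\text{average})\le\sum_{j\ge0}\kappa^{j+1}\sqrt2\,(\kappa/\sqrt2)^j\le11 .
\end{equation}
We call these dyadic averages. With repetitions allowed, they are dense in the convex hull.

\emph{Step 2: a vector that represents an eigenfunction.} Suppose that, along a subsequence, $\mathcal Gf=\lambda_0f$ with $\|f\|=1$ and $\lambda_0\le-c<0$. By (\ref{small}), $|f_i|\le\eta^{1/2}/c$. Put
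\[
e_i=f_i(\by_i)-f_i(\tilde\by_i),\qquad \bw=\frac12\sum_je_j\bdel_j .
\]
Then $\|e\|^2\convP2$. By (\ref{dec}), with probability tending to one, for all $i$,
\[
\bw^\top\bdel_i'=\frac12\sum_je_j\big\{g_{ij}(\by_i',\by_j)-g_{ij}(\by_i',\tilde\by_j)-g_{ij}(\tilde\by_i',\by_j)+g_{ij}(\tilde\by_i',\tilde\by_j)\big\}.
\]
Given the primed data, the right side has mean $\lambda_0e_i'$. The expected sum over $i$ of its variances is at most $C\eta\sigma_g^2/c^2$. Hence $\|\delta'(\bw)-\lambda_0e'\|\convP0$. So there is $\epsilon\to0$ such that, with probability tending to one, $\bw$ belongs to the deterministic set
\[
\mathcal C=\big\{\bu:\ \Pr(\|\delta'(\bu)-\lambda_0e'\|>\epsilon)\le\epsilon\big\}.
\]

\emph{Step 3: contradiction.} Fix $\bu_0\in\mathcal C$. Each $\bu\in\mathcal C$ has $b(\bu-\bu_0)\le2\epsilon$. By (\ref{convex}), each dyadic average $\bu$ of points of $\mathcal C$ has $b(\bu-\bu_0)\le22\epsilon$. Any deterministic sequence of such averages therefore satisfies $\|\delta'(\bu)-\lambda_0e'\|\convP0$, and
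\begin{equation}\label{neg}
\bu^\top\bw'=\tfrac12\,e'^\top\delta'(\bu)=\lambda_0+o_P(1).
\end{equation}
Let $\bu_*$ be the point of least Euclidean norm in the closed convex hull of $\mathcal C$. Then $\bu_*^\top\bx\ge0$ for all $\bx\in\mathcal C$, so $\bu_*^\top\bw'\ge0$ with probability tending to one. Choose the dyadic average $\bu$ so close to $\bu_*$ that $(\bu-\bu_*)^\top\bw'=o_P(1)$. This contradicts (\ref{neg}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{null.thm}]
Assume Condition W and normalize as in (\ref{scale}). We first show that $S=\tr(\hPsi)$ satisfies $S/s\convP1$ for some constants $s>0$. Let $\bu\sim\calN(\bm0,\bm I_p)$ be independent of two replications, and put $V=\bu^\top\hPsi\bu$ and $V'=\bu^\top\hPsi'\bu$. Lemma~\ref{uni.lem} gives $V/V'\convP1$. Given the data, $V$ and $V'$ have means $S$ and $S'$. By (F1) and Markov's inequality, with conditional probability at least $c_0/2$ we have both $|V-V'|\ge|S-S'|/2$ and $V'\le2S'/c_0$. Hence $S/S'\convP1$, and we may take for $s$ a median of $S$.

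By the proof of Theorem~\ref{iff.thm}, Lemma~\ref{pos.lem} and (F3), along a subsequence
\[
s(F_{n,p}-1)=Us/S\convL\zeta_0=\sum_{r\ge1}\rho_r(A_r-1)+\sqrt2\rho_0\xi_0,
\]
where all $\rho_r\ge0$ and $\zeta_0$ is continuous. We may assume that $s\to s_0\in[0,\infty]$. To prove (\ref{mix}), it suffices to find finitely many positive weights with sum $s$ whose centred mixture converges to $\zeta_0$, and to divide them by $s$.

If $s_0=\infty$, take $\rho_1,\ldots,\rho_k$ together with $k$ weights equal to $\rho_0k^{-1/2}$, where $k\to\infty$ so slowly that their sum is at most $s$. If $s_0<\infty$, then $F_{n,p}\ge0$ implies $\zeta_0\ge-s_0$. This forces $\rho_0=0$ and $0<\sum\rho_r\le s_0$, and we take the weights $\rho_rs/s_0$, $r\le k$, with $k\to\infty$. In both cases, drop the zero weights and spread the remaining mass over so many equal weights that their squares have sum tending to zero. This proves (\ref{mix}).

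We next prove (b). Condition W follows from Lemma~\ref{uni.lem}. Let $\psi=(\psi_r)$ be the eigenvalues of $\bPsi$. In $\bD^\top\bD'$, replace first $\bD$ and then $\bD'$ by independent $\calN(\bm0,\bPsi)$ vectors. Given the other vector, each replacement concerns a single projection, so $d_K\{\bD^\top\bD',\zeta'(\psi)\}\to0$. We also know that $d_K\{\bD^\top\bD',\zeta'(\lambda)\}\to0$. By (F3) and Lemma~\ref{pos.lem}, $\psi$ and $\lambda$ have the same limiting norm and weights. Hence $d_K\{U,\zeta(\psi)\}\to0$.

Each ratio $\hat\Psi_{rr}/\Psi_{rr}$ is nonnegative, has mean one, and tends to one in probability uniformly in $r$. It therefore tends to one in $L^1$, uniformly in $r$, and $S/\tr(\bPsi)\convP1$. This proves (b). The assertion about $F^*$ follows by applying (b) to the normal samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power.thm}]
The shifted statistic is $U+2\bmu^\top\bD+\|\bmu\|^2$. By Theorem~\ref{iff.thm} and (F3), $\|\hH\|_F/\sigma_n\convP1$, the variable $U/\sigma_n$ is tight with continuous limit laws, and $\hat q_\alpha=q_\alpha+o_P(\sigma_n)$. This proves (b). Part (a) follows once we show that
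\begin{equation}\label{lin}
\bmu^\top\bD=O_P(\|\bmu\|\sigma_n^{1/2}).
\end{equation}

Let $\bu=\bmu/\|\bmu\|$. Write $\hH=\hH_1+\hH_2$, where the two matrices are computed from the projections of the data on $\bu$ and on its orthogonal complement. By Lemma~\ref{uni.lem}, the largest eigenvalue and the Frobenius norm of $\hH_1$ are both $b(\bu)^2\{1+o_P(1)\}$. If $p=1$ then $\hH_2=\bm0$. Otherwise the second projection satisfies Condition W, and by Lemmas~\ref{inv.lem} and \ref{pos.lem} and (F3), the least eigenvalue of $\hH_2$ is at least $-o_P(1)\|\hH_2\|_F$. The Frobenius norm of $\hH$ dominates its largest eigenvalue, so
\[
\|\hH\|_F\ge b(\bu)^2-o_P(1)\big\{\|\hH\|_F+b(\bu)^2\big\}.
\]
Hence $b(\bu)^2\le\{1+o(1)\}\sigma_n$, which gives (\ref{lin}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{factor.cor}]
Take $p=1$, $\bGamma_1=1$ and $\bGamma_2=0$. By Theorem~\ref{iff.thm} and Lemma~\ref{uni.lem}, consistency implies that the rescaled sample mean of $z$ is asymptotically standard normal. Hence $z$ is in the domain of attraction and $\E z=0$.

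Conversely, suppose that $z$ has these properties, and put $l(x)=\E\{z^2\one(|z|\le x)\}$. Then $l$ is slowly varying, and $x^2\Pr(|z|>x)$ and $x\E\{|z|\one(|z|>x)\}$ are $o\{l(x)\}$ \citep[Chapter XVII]{Feller}. Any projection of $\bD$ that is not identically zero has the form $\sum c_kz_k$, where each nonzero coefficient is repeated at least $n_*$ times. Choose $b$ such that $\sum_k\E\{(c_kz/b)^2\wedge1\}=1$. Each term is at most $1/n_*$, so $x_k=b/|c_k|\to\infty$ uniformly in $k$, and $\sum_kl(x_k)/x_k^2\to1$. The three properties of $l$ now give the three conditions in (F2) for $\sum c_kz_k/b$. By Lemma~\ref{uni.lem}, Condition W holds on the span of the loadings, and Theorem~\ref{iff.thm} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{df.prop}]
Here $l(x)=2\log x$, so Condition W holds by the preceding proof. Put $L=\log p$, and let $z_{ik}$ be the $k$th factor of observation $i$. By the weak law of large numbers for truncated variables, the $2p^2$ squared factors have sum $4p^2L\{1+o_P(1)\}$. Given the absolute values of the factors, the sum of squares removed by centring has mean $1/p$ times this sum. Hence $\tr(\hPsi)=4L\{1+o_P(1)\}$.

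We have $p^2U=\sum_{k\le p}\sum_{i\ne j}\pm c_{ij}z_{ik}z_{jk}$, with $c_{ij}\to1$. Delete a term if one of its squared factors exceeds $p^2L^{1/2}$, or if $z_{ik}^2z_{jk}^2$ exceeds $p^3L^{3/2}$. Since $\Pr(z^2z'^2>t)=(1+\log t)/t$, the probability of any deletion is $O(L^{-1/2})$.

The variable $\log z^2$ is standard exponential. The second moment of a truncated product is therefore the area of
\[
\big\{(s,t):\ 0\le s,t\le2L+\tfrac12\log L,\quad s+t\le3L+\tfrac32\log L\big\},
\]
which is $\{7/2+o(1)\}L^2$. The truncated products are odd in each factor, so distinct ones are uncorrelated, and the total variance is $\{28+o(1)\}p^3L^2$.

For fixed $k$, consider the fourth moment of the inner sum. Only products in which each index occurs an even number of times contribute. Those with two, three and four distinct indices contribute $O(p^5L^{7/2})$, $O(p^5L^{5/2})$ and $O(p^4L^4)$, respectively. The Lyapunov ratio of the sum over $k$ is thus $O(L^{-1/2})$, and
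\[
(4p/7)^{1/2}(F_{n,p}-1)\convL\calN(0,1).
\]
The same limit holds for $\chi_\nu^2/\nu$, which proves the first assertion. By (F3), weights satisfying (\ref{mix}) have $\nu\sum w_r^2\to1$. The bound on $q$ follows from $\sum w_r^2\ge1/q$.
\end{proof}

\end{document}
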